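\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rk}{rk}

\title{The Hashing Trick for All Vectors:\\ Johnson--Lindenstrauss in Almost Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature hashing embeds a vector $x$ using one addition per non-zero entry. Freksen, Kamma and Larsen (2018) determined when it preserves $\|x\|_2^2$ up to a factor $1\pm\eps$ with probability $1-\delta$. With fewer than about $1/(\eps^2\delta)$ buckets, this guarantee requires $\|x\|_\infty/\|x\|_2=O(\sqrt\eps)$. Sparse Johnson--Lindenstrauss matrices handle all vectors, but they spend $\Omega(1/\eps)$ operations per non-zero entry, and Nelson and Nguyen (2013) proved that sparse matrices cannot avoid this factor.

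We show that linear maps can avoid almost all of it. For every constant $\eta>0$ we construct a Johnson--Lindenstrauss distribution of optimal target dimension, valid for all vectors, with embedding time
\[
O\big(\eps^{-\eta}\|x\|_0+\mathrm{poly}(1/\eps)\cdot\delta^{-\eta}\big).
\]
The degree of the polynomial depends on $\eta$. We obtain the same cost per non-zero entry for oblivious subspace embeddings of optimal dimension. The algorithm adds each entry to $O(\eps^{-\eta})$ cells of a table and then applies one fast transform to the table. The contributions of these cells cancel almost entirely, and what remains is nearly orthogonal for different entries.
\end{abstract}

\section{Introduction}

Many algorithms for high-dimensional data start by applying a random linear map that shortens the input vectors and nearly preserves their lengths. The map is chosen without looking at the data, so it can be applied to vectors that arrive over time or are held by different machines. Its existence goes back to Johnson and Lindenstrauss \cite{JL84}.

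\begin{lemma}[Distributional JL Lemma]\label{l:JL}
Let $n\in\mathbb N$ and $\eps,\delta\in(0,1/2)$. Some random matrix $A\in\R^{m\times n}$ with $m=O(\eps^{-2}\lg\frac1\delta)$ satisfies, for each $x\in\R^n$,
\begin{equation}\label{eq:JL}
\Pr\Big[\;\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\eps\|x\|_2^2\;\Big]\ge1-\delta .
\end{equation}
\end{lemma}

\noindent For large $n$ the number of rows cannot be reduced \cite{JW13}. The time needed to compute $Ax$ is much less well understood.

\paragraph{Embedding Time.}
Inputs such as text documents have a huge dimension $n$ and a far smaller number $\|x\|_0$ of non-zero entries. For them, the quantity that matters is the work per non-zero entry. A dense matrix needs $m$ operations per entry. Following \cite{Ach03,DKS10}, Kane and Nelson \cite{KN14} lowered this to $O(\eps^{-1}\lg\frac1\delta)$ by making the columns of $A$ sparse. The logarithm can be removed by passing through an intermediate dimension $\mathrm{poly}(1/\eps)\delta^{-\eta}$, for any constant $\eta>0$. The factor $1/\eps$ cannot be removed in this way. Nelson and Nguyen \cite{NN13a} showed that a matrix preserving the norms and distances of $N$ standard basis vectors has a column with $\Omega(1/\eps)$ non-zero entries, unless it has $\Omega(N/\lg\frac1\eps)$ rows.

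\paragraph{Feature Hashing.}
The hashing trick of Weinberger et al.\ \cite{WDL09} gives each coordinate a random bucket and a random sign, and sums within buckets. It uses a single addition per entry, at the price of working only for some vectors. Freksen, Kamma and Larsen \cite{FKL18} found the largest $\nu$ such that \eqref{eq:JL} holds whenever $\|x\|_\infty\le\nu\|x\|_2$. For $m$ between a large multiple of $\eps^{-2}\lg\frac1\delta$ and $2/(\eps^2\delta)$ they obtained
\begin{equation}\label{eq:FKL}
\nu=\Theta\left(\sqrt\eps\cdot\min\left\{\frac{\lg\frac{\eps m}{\lg(1/\delta)}}{\lg\frac1\delta},\ \sqrt{\frac{\lg\frac{\eps^2m}{\lg(1/\delta)}}{\lg\frac1\delta}}\right\}\right).
\end{equation}
This formula shows precisely where the difficulty lies. With $m=\eps^{-2}\delta^{-\eta}$ and $\delta$ small, both branches are constants and $\nu=\Theta(\sqrt\eps)$. At that point only $O(1/\eps)$ entries of a vector can be too large. An oblivious linear map does not know which entries these are, and sparse JL matrices protect against them by paying $1/\eps$ on every entry.

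We ask whether this price is inherent, or whether one can have the guarantee of Lemma~\ref{l:JL} at nearly the speed of feature hashing. We prove that the exponent of $1/\eps$ can be made arbitrarily close to zero.

\subsection{Main results}

Our matrices are not sparse, but they factor through sparse matrices.

\begin{definition}
A real matrix $A$ has \emph{cost $(t,T)$} if $A=DS$, where
\begin{enumerate}
\item each column of $S$ has at most $t$ non-zero entries;
\item $A$ and $S$ have at most $T$ rows; and
\item $D$ can be applied to any vector with at most $T$ additions and multiplications by constants.
\end{enumerate}
\end{definition}

We think of $Sx$ as a table and of $D$ as a decoder. The product $Ax$ is computed in time $O(t\|x\|_0+T)$, and changing one coordinate of $x$ changes at most $t$ cells of the table. As usual, time counts arithmetic operations and memory accesses, and does not include sampling the matrix.

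\begin{theorem}\label{th:main}
For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for all $n\in\mathbb N$ and $\eps,\delta\in(0,1/2)$. There is a random $m\times n$ matrix $A$ with $m=\Theta(\eps^{-2}\lg\frac1\delta)$ that satisfies \eqref{eq:JL} for every $x\in\R^n$ and always has cost
\begin{equation}\label{eq:costA}
\big(\,O(\eps^{-\eta}),\ O(\eps^{-C}\delta^{-\eta})\,\big).
\end{equation}
There is also such a random matrix that always has cost
\begin{equation}\label{eq:costB}
\big(\,O(m^{\eta}),\ O(m^{C}n^{\eta})\,\big).
\end{equation}
\end{theorem}

Throughout, the constants in the target dimension are absolute, and those in a cost depend only on $\eta$. The first bound extends from vectors to subspaces. Call a random matrix $A$ a \emph{$(d,\eps,\delta)$-subspace embedding} if $\Pr[\|U^TA^TAU-I\|\le\eps]\ge1-\delta$ for every $U$ with $d$ orthonormal columns, where $\|\cdot\|$ is the operator norm.

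\begin{theorem}\label{th:subspace}
For every $\eta\in(0,1)$ there is a constant $C$ such that, for all $d\le n$ and $\eps,\delta\in(0,1/2)$, there is a $(d,\eps,\delta)$-subspace embedding with $n$ columns and $\Theta(\eps^{-2}(d+\lg\frac1\delta))$ rows that always has cost
\[
\big(\,O(\eps^{-\eta}),\ O(\eps^{-C}d^{1+\eta}\delta^{-\eta})\,\big).
\]
\end{theorem}

Write $\nnz(X)$ for the number of non-zero entries of a data matrix $X$. After rescaling $\eta$, the theorems have the following consequences.
\begin{itemize}
\item A set $X$ of $P$ points can be embedded in dimension $O(\eps^{-2}\lg P)$, preserving all distances up to $1\pm\eps$ with high probability, in time $O(\eps^{-\eta}\nnz(X)+\eps^{-C}P^{1+\eta})$.
\item The column space of $X\in\R^{n\times d}$ can be obliviously embedded in dimension $O(d/\eps^2)$, with constant failure probability, in time $O(\eps^{-\eta}\nnz(X)+\eps^{-C}d^{2+\eta})$.
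\item By \eqref{eq:costB} and the net argument of \cite{BDDW08}, there are restricted isometries of order $k$ and constant distortion, with $m=\Theta(k\lg(en/k))$ rows, of cost $(O(m^\eta),O(m^Cn^\eta))$. In contrast, for $k<n/\mathrm{polylog}\,n$, every restricted isometry with this many rows has a column with $\Omega(m)$ non-zero entries \cite{NN13a}.
\end{itemize}

\paragraph{Scope.}
The gain is on inputs with enough non-zero entries to dominate the additive term. Since $C$ and the implied constants grow extremely fast as $\eta\to0$, the results are asymptotic, and we report no experiments. They do not give time $\widetilde O(\|x\|_0+m)$. Some power of $1/\delta$ in \eqref{eq:costA} is necessary, by Proposition~\ref{p:necessary}.

\paragraph{Proof Technique.}
We keep the buckets and signs of feature hashing, and attach to each coordinate a unit vector, which we call its tag. Two coordinates that collide then interfere only through the inner product of their tags. A matrix is \emph{$\mu$-incoherent} if its columns $a_1,\dots,a_N$ are unit vectors and $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$. Given such a matrix, \emph{tagged hashing} into $b$ buckets is the map
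\[
\Pi x=\sum_{i\in[N]}\sigma_ix_i\;e_{h(i)}\otimes a_i ,
\]
where $h:[N]\to[b]$ and $\sigma\in\{-1,1\}^N$ are uniform and independent. In line with \eqref{eq:FKL}, a polynomial surplus of buckets removes all logarithms from the error.

\begin{lemma}\label{l:tags}
There is an absolute constant $c\ge1$ with the following property. Let $N\ge2$, $d\le N$, $\delta\in(0,1/2)$ and $H\ge2$, and set
\[
\ell=\lceil\ln(5N/\delta)\rceil,\qquad b=\lceil Hd\ell^5\rceil,\qquad \kappa=\lceil\ell/\ln H\rceil .
\]
Tagged hashing into $b$ buckets with $\mu$-incoherent tags is a $(d,c\kappa\mu,\delta)$-subspace embedding.
\end{lemma}

The problem thus reduces to finding $O(\eps)$-incoherent tags that can be added up quickly.

\paragraph{Previous Results.}
With additive terms as in \eqref{eq:costA} or Theorem~\ref{th:subspace}, the best published bound that we know of is $O(1/\eps)$ operations per non-zero entry. It follows from the tradeoffs between sparsity and dimension in \cite{NN13b,Coh16}. Jagadeesan \cite{Jag19} extended \eqref{eq:FKL} to every column sparsity and showed that the tradeoff is essentially tight for the uniform sparse JL distribution. One operation per entry is possible with a table of size $O(d^2/(\eps^2\delta))$ \cite{TZ12,MM13,NN13b}. For $P$ points, a union bound over pairs then asks for a table of size about $P^2/\eps^2$ per point. Fast JL transforms, starting with \cite{AC09}, take time at least $n$ even on sparse inputs. For subspaces, Heidary \cite{Hei26} recently proved the conjecture of \cite{NN13b} that optimal dimension is attainable with $O(\eps^{-1}\lg(d/\delta))$ non-zero entries per column.

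\paragraph{Key Tool: Incoherent Matrices of Low Cost.}
A $\mu$-incoherent matrix with $N$ columns and fewer than $N/(20\ln\frac1{2\mu})$ rows has a column with at least $1/(4\mu)$ non-zero entries \cite[Lemma~8]{NN13a}. Our main technical result is that no polynomial bound of this kind survives once a decoder is allowed.

\begin{theorem}\label{th:key}
For every $\eta\in(0,1)$ there is a constant $C$ such that, for all $N\ge2$ and $\mu\in(0,1)$, there is a $\mu$-incoherent matrix with $N$ columns and cost $\big(O(\mu^{-\eta}),\,O(\mu^{-C}N^\eta)\big)$.
\end{theorem}

The intuition is as follows. A table cell represents a power of a linear form, and a column is the coefficient vector of a polynomial that is a short combination of such powers. There are far more columns than cells, so each cell is heavily shared. This is harmless provided the polynomial is nearly orthogonal to every power, including those it is built from. We therefore need a polynomial that is a combination of $t$ powers and has correlation $t^{-\omega(1)}$ with each. The determinant is such a polynomial. Our columns are randomly relabeled products of determinants.

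\subsection{Related Work}

Hashing into buckets and applying a sparse JL matrix in each bucket was used by Clarkson and Woodruff \cite{CW13}. The split into heavy and light coordinates in our proof of Lemma~\ref{l:tags} is also theirs. Tables from which a polynomial can be evaluated by a short interpolation appear in work of Kedlaya and Umans \cite{KU11} and of Bj\"orklund, Kaski and Williams \cite{BKW19}. The simplest instance of the gap that we exploit is familiar from exact algorithms: $L$ randomly colored items receive $L$ distinct colors with probability about $e^{-L}$ \cite{AYZ95}, while inclusion--exclusion detects this event with $2^L$ terms \cite{Rys63}.

The inner product that we put on polynomials is Bargmann's \cite{Bar61}. That the determinant has small spectral norm is a form of Hadamard's inequality; see \cite{Der16}. Houston, Goucher and Johnston \cite{HGJ24} bounded its tensor rank by the Bell number, and a recent improvement is in \cite{JCK26}. We need a bound of the form $r^{o(r)}$ for the $r\times r$ determinant, and prove one in Lemma~\ref{l:det}. The proof combines MacMahon's master theorem \cite{Mac15} with a dimension count for squared Vandermonde determinants, which is close to Pratt's use of Hankel determinants \cite{Pra19}. That lemma is only a tool here. We have not optimized it and make no claim of priority for it.

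\section{Constructing Incoherent Matrices of Low Cost}

This section proves Theorem~\ref{th:key}. We first write the determinant as the leading term of a short sum of exponentials. We then show that random relabelings of a product of determinants are nearly orthogonal, and finally we store all these relabelings in one small table.

\subsection{Decomposing the Determinant}

\begin{lemma}\label{l:det}
Let $k\ge1$ and $B\ge2$ be integers and let $r=B^k$. The determinant of an $r\times r$ matrix with rows $x_1,\dots,x_r$ is a sum of at most $\big(e(2^k+1)kB\big)^r$ terms of the form $\lambda_1(x_1)\cdots\lambda_r(x_r)$, where the $\lambda_j$ are complex linear forms.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the $r$-dimensional space of complex polynomials in $k$ variables that have degree less than $B$ in each variable. Let $\zeta_1,\dots,\zeta_r$ be the points of $\{0,\dots,B-1\}^k$, and let $v=(v_1,\dots,v_r)$ be the Lagrange basis of $\mathcal P$, so that $v(\zeta_j)=e_j$. For each $j\in[r]$ take a $k$-tuple $\xi_j$ of new variables, and form the commutative rings
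\[
\mathcal R_j=\C[\xi_j]/(\xi_{j,1}^B,\dots,\xi_{j,k}^B),\qquad \mathcal R=\mathcal R_1\otimes\cdots\otimes\mathcal R_r .
\]
For $f\in\mathcal R$, let $\rk(f)$ be the least number of products $f_1\cdots f_r$, with $f_j\in\mathcal R_j$, that sum to $f$. Multiplying out shows that $\rk(fg)\le\rk(f)\rk(g)$.

Let $Y$ be the $r\times r$ matrix over $\mathcal R$ whose $j$th row is $v(\zeta_j+\xi_j)$. Since $\mathcal P$ is invariant under translations, the entries of this row form a basis of $\mathcal R_j$. Identifying that basis with the coordinates of $x_j$, we see that $\rk(\det Y)$ is the number that we have to bound. Write $Y=I-E$. The entries of the $j$th row of $E$ lie in $\mathcal R_j$ and have no constant term. Hence $\det Y$ is invertible in $\mathcal R$, and
\begin{equation}\label{eq:split}
\rk(\det Y)\le\rk\big((\det Y)^2\big)\cdot\rk\big((\det Y)^{-1}\big).
\end{equation}

\emph{The square.} Let $\mathcal Q$ be the space of polynomials in $k$ variables that have degree less than $2B$ in each variable, so that $\dim\mathcal Q=2^kr$. For $k$-tuples of variables $z_1,\dots,z_r$, the polynomial $\det(v(z_1),\dots,v(z_r))^2$ lies in $\mathcal Q^{\otimes r}$ and is unchanged by permuting $z_1,\dots,z_r$. The symmetric part of $\mathcal Q^{\otimes r}$ is spanned by the products $g(z_1)\cdots g(z_r)$ with $g\in\mathcal Q$, so it has a basis of such products. Expanding in this basis and substituting $z_j=\zeta_j+\xi_j$ gives
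\begin{equation}\label{eq:square}
\rk\big((\det Y)^2\big)\le\binom{2^kr+r-1}{r}\le\big(e(2^k+1)\big)^r .
\end{equation}

\emph{The inverse.} MacMahon's master theorem \cite{Mac15} is the following identity of formal power series in the entries of $E$, where $[y^\beta]$ extracts a coefficient:
\[
\det(I-E)^{-1}=\sum_{\beta\in\mathbb Z_{\ge0}^r}[y^\beta]\prod_{j\in[r]}(Ey)_j^{\beta_j}.
\]
Put $\Delta=k(B-1)$. In $\mathcal R_j$, a product of more than $\Delta$ elements without constant term is zero, so only terms with all $\beta_j\le\Delta$ survive. Thus $(\det Y)^{-1}$ is the constant term, with respect to $y$, of the Laurent polynomial
\[
\Gamma(y)=\prod_{j\in[r]}\ \sum_{i=0}^{\Delta}\left(\frac{(Ey)_j}{y_j}\right)^{i}.
\]
In every monomial of $\Gamma$, the exponents of $y_1,\dots,y_r$ are at least $-\Delta$ and sum to zero. If they are all divisible by $\Delta+1$, then they are all non-negative, and hence all zero. The constant term of $\Gamma$ is therefore the average of $\Gamma(y)$ over all $r$-tuples $y$ of $(\Delta+1)$st roots of unity. For each such $y$, the $j$th factor of $\Gamma(y)$ lies in $\mathcal R_j$. Consequently
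\begin{equation}\label{eq:inverse}
\rk\big((\det Y)^{-1}\big)\le(\Delta+1)^r\le(kB)^r .
\end{equation}
Substituting \eqref{eq:square} and \eqref{eq:inverse} into \eqref{eq:split} proves the lemma.
\end{proof}

For the rest of the section fix $\eta\in(0,1)$, and let $k=\lceil7/\eta\rceil$, $B=2^k$ and $r=B^k$. These numbers depend only on $\eta$.

\begin{corollary}\label{c:stencil}
There are an integer $t_0\le r^{\eta r/2}$, real numbers $c_1,\dots,c_{t_0}$ and real $r\times r$ matrices $\alpha_1,\dots,\alpha_{t_0}$ such that, as power series in the entries of $X$,
\[
\sum_{i\in[t_0]}c_i\,e^{\langle\alpha_i,X\rangle}=\frac{\det X}{\sqrt{r!}}+(\text{terms of degree greater than }r).
\]
\end{corollary}

\begin{proof}
Split each linear form in Lemma~\ref{l:det} into its real and imaginary parts, expand, and keep the real part of the identity. This writes $\det X$ as a sum of products of $r$ real linear forms, and increases the number of terms by a factor of at most $2^r$. Replace each product $\prod_j\lambda_j$ by $\prod_j(e^{\lambda_j}-1)$. This adds only terms of degree greater than $r$, and the new product is a signed sum of $2^r$ exponentials. As $k\ge7$, we have $4e(2^k+1)k\le4^k=B^2$. The number of exponentials is therefore at most
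\[
\big(4e(2^k+1)kB\big)^r\le B^{3r}=r^{3r/k}\le r^{\eta r/2}. \qedhere
\]
\end{proof}

\subsection{Bounding the Inner Products}

For real polynomials $P,Q$ in the same variables, define $\langle P,Q\rangle=\E[P(z)\overline{Q(z)}]$. Here the coordinates of $z$ are independent standard complex Gaussians, so each $|z_u|^2$ is exponentially distributed with mean $1$. Multilinear monomials are orthonormal, so on multilinear polynomials this is the ordinary inner product of coefficient vectors.

\begin{notation}
For an integer $L\ge1$, let $w=r^2L$ and $q=rL$. Define
\[
\Phi(X_1,\dots,X_L)=\prod_{l\in[L]}\frac{\det X_l}{\sqrt{r!}},
\]
where $X_1,\dots,X_L$ are $r\times r$ matrices of distinct variables. For a real matrix $V$ with $w$ rows, let $\Phi_V(y)=\Phi(Vy)$.
\end{notation}

The polynomial $\Phi$ has $w$ variables, is multilinear and homogeneous of degree $q$, and has norm $1$. For a complex $r\times r$ matrix $Z$ with rows $Z_j$, Hadamard's inequality and the bound $u\le e^{u-1}$ give $|\det Z|^2\le\prod_j\|Z_j\|_2^2\le e^{-r}e^{\|Z\|_F^2}$. Since $r!\,e^r\ge r^r$, we obtain
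\begin{equation}\label{eq:pointwise}
|\Phi(z)|^2\le r^{-q}\,e^{\|z\|_2^2}\qquad\text{for all }z\in\C^w .
\end{equation}

\begin{lemma}\label{l:inner}
Let $V,W$ be real matrices of the same size, each with $w$ orthonormal rows. Then $\Phi_V$ and $\Phi_W$ have norm $1$. If moreover $\|VW^T\|_F^2\le L$, then $|\langle\Phi_V,\Phi_W\rangle|\le r^{-q/2}$.
\end{lemma}

\begin{proof}
The first statement holds because $Vz$ and $Wz$ are standard complex Gaussian vectors.

For real vectors $f_1,\dots,f_q,g_1,\dots,g_q$, Wick's formula says that $\E\big[\prod_i(f_i^Tz)\prod_j\overline{(g_j^Tz)}\big]$ is the permanent of the matrix $(f_i^Tg_j)_{i,j}$. Expanding $\Phi$ into monomials, we conclude that for any two real matrices $X,Y$ of the same size with $w$ rows, $\langle\Phi_X,\Phi_Y\rangle$ depends only on $XY^T$.

Take a singular value decomposition $VW^T=O_1\Lambda O_2^T$. The singular values $\lambda_1,\dots,\lambda_w$ lie in $[0,1]$, and $\sum_u\lambda_u\le\sqrt{wL}=q$. Let $X=O_1\Lambda^{1/2}$ and $Y=O_2\Lambda^{1/2}$. Then $XY^T=VW^T$, and so
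\[
|\langle\Phi_V,\Phi_W\rangle|=|\langle\Phi_X,\Phi_Y\rangle|\le\|\Phi_X\|\,\|\Phi_Y\| .
\]
By homogeneity and \eqref{eq:pointwise},
\[
\|\Phi_X\|^2=2^q\,\E\big|\Phi(Xz/\sqrt2)\big|^2
\le\Big(\frac2r\Big)^q\,\E\exp\Big(\frac12\sum_u\lambda_u|z_u|^2\Big)
=\Big(\frac2r\Big)^q\prod_u\frac1{1-\lambda_u/2}.
\]
The function $-\ln(1-\lambda/2)$ is convex, so $(1-\lambda/2)^{-1}\le2^\lambda$ on $[0,1]$. Hence $\|\Phi_X\|^2\le(4/r)^q\le r^{-q/2}$, because $r\ge16$. The same bound holds for $\|\Phi_Y\|^2$.
\end{proof}

Given an integer $K$, put $p=Kw$. A \emph{relabeling} is a $w\times p$ matrix
\[
V=K^{-1/2}\,[\,P_1\mid\cdots\mid P_K\,],
\]
where the $P_i$ are $w\times w$ permutation matrices. Its rows are orthonormal and have disjoint supports. In particular, $\Phi_V$ is multilinear. In a \emph{random} relabeling the $P_i$ are uniform and independent.

\begin{lemma}\label{l:random}
Assume that $K\ge2r^2$ and $w\ge(2e)^{4r^2}$. If $V,W$ are independent random relabelings, then $\Pr\big[\|VW^T\|_F^2>L\big]\le w^{-KL/4}$.
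\end{lemma}

\begin{proof}
The matrix $G=VW^T$ is the average of the matrices of $K$ independent uniform permutations $\pi_1,\dots,\pi_K$. Its rows are probability vectors, so $\|G\|_F^2\le\sum_a\max_{a'}G_{aa'}$. If this sum exceeds $L$, then there are a function $f:[w]\to[w]$ and a set $J\subseteq[K]\times[w]$ of size $KL$ such that $\pi_i(a)=f(a)$ for all $(i,a)\in J$.

A uniform permutation takes prescribed values at $j$ prescribed places with probability at most $(w-j)!/w!\le(w!)^{-j/w}\le(e/w)^j$. A union bound over $f$ and $J$ bounds the probability in the lemma by
\[
w^w\,2^p\,(e/w)^{KL}\le w^w\,(2e)^p\,w^{-KL}.
\]
The two assumptions give $w^w\le w^{KL/2}$ and $(2e)^p=(2e)^{r^2KL}\le w^{KL/4}$.
\end{proof}

\subsection{Building the Table}

Lemmas~\ref{l:inner} and~\ref{l:random} provide $w^{\Omega(p)}$ nearly orthogonal polynomials. We now show that a table of size $2^{O(p)}$ serves all of them. Let $\Sigma$ consist of $0$, $1$ and all entries of the matrices $\alpha_i$ in Corollary~\ref{c:stencil}. Its size $s=|\Sigma|$ depends only on $\eta$.

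Define a matrix $D$, with rows indexed by the $q$-element sets $J\subseteq[p]$ and columns indexed by $\Sigma^p$, by
\[
D_{J,z}=K^{-q/2}\prod_{u\in J}z_u .
\]

\begin{claim}\label{c:sparse}
For every relabeling $V$, the coefficient vector of $\Phi_V$ is a linear combination of at most $r^{\eta q/2}$ columns of $D$.
\end{claim}

\begin{proof}
For $\mathbf i=(i_1,\dots,i_L)\in[t_0]^L$, let $c_{\mathbf i}=\prod_lc_{i_l}$ and $\alpha_{\mathbf i}=(\alpha_{i_1},\dots,\alpha_{i_L})\in\Sigma^w$. Multiply $L$ copies of the identity in Corollary~\ref{c:stencil}, in disjoint variables, and substitute $Vy$. This gives
\[
\sum_{\mathbf i}c_{\mathbf i}\,e^{\langle V^T\alpha_{\mathbf i},\,y\rangle}=\Phi_V(y)+(\text{terms of degree greater than }q).
\]
The vector $z(\mathbf i)=\sqrt K\,V^T\alpha_{\mathbf i}$ consists of $K$ permuted copies of $\alpha_{\mathbf i}$, so it belongs to $\Sigma^p$. For $|J|=q$, the coefficient of $\prod_{u\in J}y_u$ on the left is $\sum_{\mathbf i}c_{\mathbf i}D_{J,z(\mathbf i)}$. These are the only monomials that occur in $\Phi_V$, and the sum has $t_0^L\le r^{\eta q/2}$ terms.
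\end{proof}

\begin{claim}\label{c:fast}
The matrix $D$ has at most $s^p$ rows and can be applied with $O((2s)^p)$ operations.
\end{claim}

\begin{proof}
Let $M$ be the $2\times s$ matrix with columns $(1,a)^T$ for $a\in\Sigma$. Up to scaling, $D$ consists of some of the rows of $M^{\otimes p}$. Following Yates \cite{Yat37}, apply $M$ along one coordinate at a time. Each of the $p$ passes reads an array with at most $s^p$ entries and uses $O(1)$ operations per entry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:key}]
Choose an integer $L_0$, depending only on $\eta$, such that every $w\ge r^2L_0$ satisfies $w\ge(2e)^{4r^2}$ and $12r^2\ln(2s)\le\eta\ln w$. Set
\[
L=L_0+\left\lceil\frac{2\ln(1/\mu)}{r\ln r}\right\rceil,\qquad
K=2r^2+\left\lceil\frac{12\ln N}{L\ln w}\right\rceil .
\]
Draw $N$ independent random relabelings $V_1,\dots,V_N$, and let $a_i$ be the coefficient vector of $\Phi_{V_i}$. By Lemma~\ref{l:random}, each pair $i\ne j$ violates $\|V_iV_j^T\|_F^2\le L$ with probability at most $N^{-3}$. So with probability at least $1-1/N$ no pair does, and we fix such an outcome. Since $r^{-q/2}\le\mu$, Lemma~\ref{l:inner} shows that the matrix with columns $a_1,\dots,a_N$ is $\mu$-incoherent.

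By Claim~\ref{c:sparse}, this matrix equals $DS$, where $S$ has $s^p$ rows and at most
\[
r^{\eta rL/2}\le r^{\eta r(L_0+1)/2}\,\mu^{-\eta}=O(\mu^{-\eta})
\]
non-zero entries per column. Finally, $p=Kr^2L\le3r^4L+12r^2\ln N/\ln w$, and therefore
\[
(2s)^p\le(2s)^{3r^4L}N^\eta=O(\mu^{-C}N^\eta),\qquad\text{where } C=\frac{6r^3\ln(2s)}{\ln r}.
\]
Claim~\ref{c:fast} now gives the stated cost.
\end{proof}

\section{Bounding the Embedding Time}

We now derive Theorems~\ref{th:main} and~\ref{th:subspace} from Theorem~\ref{th:key} and Lemma~\ref{l:tags}. The lemma is proved in Section~\ref{sec:tags}. We use two known embeddings.
\begin{enumerate}
\item[(E1)] If $A_1$ is a feature hashing matrix with $N$ rows and $U$ has $d$ orthonormal columns, then $\E\|U^TA_1^TA_1U-I\|_F^2\le(d^2+d)/N$ \cite[proof of Theorem~3]{NN13b}. By Markov's inequality, $A_1$ is a $(d,\eps,\delta)$-subspace embedding when $N\ge2d^2/(\eps^2\delta)$.
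\item[(E2)] For every number of columns, there is a $(d,\eps,\delta)$-subspace embedding with $\Theta(\eps^{-2}(d+\lg\frac1\delta))$ rows and $O(\eps^{-1}\lg(d/\delta))$ non-zero entries per column. This is due to \cite{KN14} for $d=1$, the only case needed for Theorem~\ref{th:main}, and to \cite[Theorem~1.1]{Hei26} in general.
\end{enumerate}

Suppose that the matrix of tags has cost $(t,T)$, with factorization $DS$. Then tagged hashing factors as $\Pi=(I_b\otimes D)S'$, where the $i$th column of $S'$ is $\sigma_ie_{h(i)}\otimes Se_i$. Suppose also that $A_1$ has one non-zero entry per column, and that $A_2$ has $m$ rows and at most $t_2$ non-zero entries per column. Grouping the factors as $\big(A_2(I_b\otimes D)\big)(S'A_1)$ shows that
\begin{equation}\label{eq:compose}
A_2\Pi A_1\quad\text{has cost}\quad\big(t,\ O(t_2bT+m)\big).
\end{equation}
In both proofs below, let $\eps'=\eps/7$, $\delta'=\delta/3$ and $\theta=\eta/6$, and let $C'$ be the constant that Theorem~\ref{th:key} gives for the exponent $\theta$.

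\begin{proof}[Proof of Theorem~\ref{th:subspace}]
Let $A_1$ be a feature hashing matrix with $N=\lceil2d^2/(\eps'^2\delta')\rceil$ rows. Apply Lemma~\ref{l:tags} with failure probability $\delta'$ and $H=2N^\theta$. Since $N\ge1/\delta'$, we have $\ell=O(\ln N)$ and $\kappa=O(1/\theta)$. Put $\mu=\eps'/(c\kappa)$, and take the tags from Theorem~\ref{th:key} with exponent $\theta$. They have cost
\[
(t,T)=\big(O(\eps^{-\theta}),\ O(\eps^{-C'}N^\theta)\big).
\]
Let $A_2$ be given by (E2) with parameters $d,\eps',\delta'$, and set $A=A_2\Pi A_1$, with the three factors independent.

Each factor is a $(d,\eps',\delta')$-subspace embedding. When a factor succeeds, it maps the given subspace onto a $d$-dimensional subspace that is independent of the later factors. So all three succeed with probability at least $1-\delta$. In that case every squared norm in the subspace changes by a factor in $[(1-\eps')^3,(1+\eps')^3]\subseteq[1-\eps,1+\eps]$.

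For the cost, note that $t_2=O(\ell/\eps)$, $b=O(dN^\theta\ell^5)$ and $\ell^6=O(N^\theta)$. Hence
\[
t_2bT+m=O\big(\eps^{-C'-2}\,d\,N^{3\theta}\big)=O\big(\eps^{-C'-3}\,d^{1+\eta}\,\delta^{-\eta}\big),
\]
and the theorem follows from \eqref{eq:compose}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The bound \eqref{eq:costA} is the case $d=1$ of Theorem~\ref{th:subspace}. For \eqref{eq:costB} we may assume $n\ge2$. Repeat the construction with $d=1$, $N=n$ and $A_1=I$. Correctness follows as before. Now $\kappa=O(\lg\frac1\delta)$, so $1/\mu=O(m)$, and the tags have cost $\big(O(m^\theta),O(m^{C'}n^\theta)\big)$. Moreover $\ell=O(m\ln n)$, so $b=O(m^5n^{2\theta})$, and $t_2=O(m)$. By \eqref{eq:compose}, the cost is $\big(O(m^\theta),O(m^{C'+6}n^{3\theta})\big)$.
\end{proof}

In Theorem~\ref{th:subspace} there is no need to search for good tags. Independent random relabelings fail with probability at most $1/N\le\delta'$, which can be absorbed into $\delta$. Each tag can therefore be sampled when it is first needed.

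Finally, a packing argument shows that if the number of cells per entry does not depend on $\delta$, then the table must grow polynomially in $1/\delta$.

\begin{proposition}\label{p:necessary}
Let $\eps\le1/2$ and $n\ge N:=\lfloor(2\delta)^{-1/2}\rfloor$. If a random matrix with $n$ columns satisfies \eqref{eq:JL} for all $x$ and always has cost $(t,T)$, then $(4T)^t\ge N$.
\end{proposition}

\begin{proof}
By a union bound, some outcome $A=DS$ preserves the squared norms of all $e_i$ and $e_i-e_j$, for $i,j\in[N]$, up to $1\pm\frac12$. Its first $N$ columns have norm at most $3/2$ and pairwise distance at least $1$. By comparing volumes, a subspace of dimension at most $t$ contains at most $4^t$ of them. Each of them lies in one of at most $T^t$ such subspaces, spanned by columns of $D$.
\end{proof}

\section{Bounding the Distortion of Tagged Hashing}\label{sec:tags}

It remains to prove Lemma~\ref{l:tags}. Let $U\in\R^{N\times d}$ have orthonormal columns and rows $u_1^T,\dots,u_N^T$. Call $\rho_i=\|u_i\|_2^2$ the \emph{weight} of $i$. Then $\rho_i\le1$, $\sum_i\rho_i=d$ and $\sum_iu_iu_i^T=I$. Let $W_{ij}=\langle a_i,a_j\rangle$ if $i\ne j$ and $h(i)=h(j)$, and let $W_{ij}=0$ otherwise. For $\mathcal I,\mathcal J\subseteq[N]$ put
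\[
Z(\mathcal I,\mathcal J)=\sum_{i\in\mathcal I,\;j\in\mathcal J}\sigma_i\sigma_jW_{ij}\,u_iu_j^T .
\]
Call $i$ \emph{heavy} if $\rho_i>\ell^{-3}$ and \emph{light} otherwise, and denote the two sets by $\mathcal H$ and $\mathcal L$. Note that $\ell\ge3$ and $|\mathcal H|\le d\ell^3$. Since the tags are unit vectors,
\begin{equation}\label{eq:error}
U^T\Pi^T\Pi U-I=Z(\mathcal H,\mathcal H)+Z(\mathcal H,\mathcal L)+Z(\mathcal H,\mathcal L)^T+Z(\mathcal L,\mathcal L).
\end{equation}

\subsection{Bounding the Bucket Loads}

We use the matrix Chernoff bound \cite[Section~5]{Tro12}. If $X_j$ are independent positive semidefinite $d'\times d'$ matrices with $\|X_j\|\le\tau$ and $\|\sum_j\E X_j\|\le\lambda$, then $\E\operatorname{tr}\exp(\sum_jX_j/\tau)\le d'\exp((e-1)\lambda/\tau)$. For $\tau=\ell^{-3}$ and $\lambda=\ell^{-2}$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr\Big[\big\|\textstyle\sum_jX_j\big\|>3\ell^{-2}\Big]\le d'e^{-\ell}.
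\end{equation}

\begin{claim}\label{c:loads}
With probability at least $1-3\delta/5$ over $h$, all of the following hold.
\begin{enumerate}
\item[(a)] Every bucket contains at most $\kappa$ heavy indices.
\item[(b)] In every bucket, the light indices have total weight at most $4\ell^{-2}$.
\item[(c)] $\big\|\sum_{j\in\mathcal L:\,h(j)\in h(\mathcal H)}u_ju_j^T\big\|\le3\ell^{-2}$.
\end{enumerate}
\end{claim}

\begin{proof}
We show that each item fails with probability at most $Ne^{-\ell}\le\delta/5$.

Some $\kappa+1$ heavy indices share a bucket with probability at most $|\mathcal H|^{\kappa+1}b^{-\kappa}\le NH^{-\kappa}\le Ne^{-\ell}$. This proves (a).

For (b), fix a light index $i$ and condition on $h(i)$. The other light indices contribute expected weight at most $d/b\le\ell^{-2}$ to this bucket. By \eqref{eq:chernoff} with $d'=1$, they contribute more than $3\ell^{-2}$ with probability at most $e^{-\ell}$. Add $\rho_i\le\ell^{-2}$, and take a union bound over $i$.

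For (c), condition on the values of $h$ on $\mathcal H$. Each light index independently falls in $h(\mathcal H)$ with probability at most $|\mathcal H|/b\le\ell^{-2}$. Now apply \eqref{eq:chernoff} with $d'=d\le N$.
\end{proof}

\subsection{Bounding the Moments}

Fix $h$ as in Claim~\ref{c:loads}, so that only the signs remain random. For a random matrix $Z$, write $\|Z\|_{L_p}=(\E\|Z\|^p)^{1/p}$.

Let $B_i$ be matrices of equal size with at most $N^2$ rows and at most $N^2$ columns, and let $p\ge\max\{2,2\ln N\}$. The noncommutative Khintchine inequality \cite{LP86} gives
\[
\Big\|\sum_i\sigma_iB_i\Big\|_{L_p}\le O(\sqrt p)\cdot\max\Big\{\Big\|\sum_iB_iB_i^T\Big\|^{1/2},\ \Big\|\sum_iB_i^TB_i\Big\|^{1/2}\Big\}.
\]
The two quantities on the right are the norms of the $B_i$ arranged in a block row and in a block column. Now let $\sigma'$ be an independent copy of $\sigma$, and let $B_{ij}$ be $d\times d$ matrices with $i,j\in[N]$. Applying the inequality first to $\sigma$ and then to $\sigma'$, as in \cite{HP93}, yields
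\begin{equation}\label{eq:chaos}
\Big\|\sum_{i,j}\sigma_i\sigma'_jB_{ij}\Big\|_{L_p}\le O(p)\cdot\max\{f_1,f_2,f_3,f_4\}.
\end{equation}
Here $f_1=\|\sum_{i,j}B_{ij}B_{ij}^T\|^{1/2}$ and $f_2=\|\sum_{i,j}B_{ij}^TB_{ij}\|^{1/2}$. The numbers $f_3$ and $f_4$ are the norms of the block matrices that have $B_{ij}$ in position $(i,j)$ and in position $(j,i)$, respectively.

\begin{claim}\label{c:moments}
For $\mathcal I\in\{\mathcal H,\mathcal L\}$ we have $\|Z(\mathcal I,\mathcal L)\|_{L_{2\ell}}=O(\mu\sqrt\kappa)$, with an absolute constant.
\end{claim}

\begin{proof}
Let $B_{ij}=W_{ij}u_iu_j^T$ for $i\in\mathcal I$ and $j\in\mathcal L$, and let $B_{ij}=0$ otherwise. Since $B_{ii}=0$, the decoupling inequality \cite[Theorem~8.11]{FR13} gives
\[
\Big\|\sum_{i,j}\sigma_i\sigma_jB_{ij}\Big\|_{L_{2\ell}}\le4\,\Big\|\sum_{i,j}\sigma_i\sigma'_jB_{ij}\Big\|_{L_{2\ell}}.
\]
By \eqref{eq:chaos} with $p=2\ell$, it suffices to show that $f_1,\dots,f_4\le2\mu\sqrt\kappa/\ell$.

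By (b), $\sum_{j\in\mathcal L}W_{ij}^2\rho_j\le4\mu^2\ell^{-2}$ for every $i$. Therefore
\[
f_1^2=\Big\|\sum_{i\in\mathcal I}\Big(\sum_{j\in\mathcal L}W_{ij}^2\rho_j\Big)u_iu_i^T\Big\|\le4\mu^2\ell^{-2}.
\]
Likewise $f_2^2=\|\sum_{j\in\mathcal L}(\sum_{i\in\mathcal I}W_{ij}^2\rho_i)u_ju_j^T\|$, which equals $f_1^2$ if $\mathcal I=\mathcal L$. If $\mathcal I=\mathcal H$, the inner sum is at most $\mu^2\kappa$ by (a), and it vanishes unless $h(j)\in h(\mathcal H)$. In that case (c) gives $f_2^2\le3\mu^2\kappa\ell^{-2}$.

The norm of a block matrix is at most the norm of the scalar matrix formed by the norms of its blocks. So $f_3$ and $f_4$ are at most the norm of $(|W_{ij}|\sqrt{\rho_i\rho_j})_{i\in\mathcal I,j\in\mathcal L}$. This matrix is block diagonal, with one block for each bucket. In any bucket, $\mathcal I$ has weight at most $\kappa$ and $\mathcal L$ has weight at most $4\ell^{-2}$. Each block therefore has Frobenius norm at most $2\mu\sqrt\kappa/\ell$.
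\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tags}]
By (a), each row of the symmetric matrix $(\sigma_i\sigma_jW_{ij})_{i,j\in\mathcal H}$ has at most $\kappa$ non-zero entries, each of magnitude at most $\mu$. Its norm is thus at most $\kappa\mu$. Since $\|U\|=1$, it follows that $\|Z(\mathcal H,\mathcal H)\|\le\kappa\mu$.

By Claim~\ref{c:moments} and Markov's inequality, $\|Z(\mathcal H,\mathcal L)\|$ and $\|Z(\mathcal L,\mathcal L)\|$ are both $O(\mu\sqrt\kappa)$, except with probability at most $2e^{-2\ell}\le2\delta/5$. Together with Claim~\ref{c:loads} and \eqref{eq:error}, this shows that $\|U^T\Pi^T\Pi U-I\|=O(\kappa\mu)$ with probability at least $1-\delta$.
\end{proof}

\end{document}
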